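# The optimal radius of universal confidence sets for the mode of a smooth regression function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence balls of level $1-e^{-\kappa^2}$ for the mode of a regression function with random design in $\mathbb R^d$. The design density is bounded below. The function has known Hölder smoothness $s\ge2$ and an interior mode, and it falls by at least $\mu(t)$ at distance $t$ from the mode. For sub-Gaussian errors and sufficiently small, regularly varying $\mu(t)=o(t^s)$, we find the smallest radius, including its asymptotic constant, whenever $\log(d+2)\le\kappa^2=o(n)$. The formula changes at a critical confidence level. It is attained within any factor $1+\varepsilon$ by a centre that does not use $\mu$. For $\mu(t)=ct^q$ with $q\ge2$ and small $c$, we find the order of the smallest radius under a variance bound alone. If $s>2$, its exponent jumps at $q=\min(s,4)$. Up to a logarithm, these rates extend to functions with several modes.

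## 1. Introduction

Let $(X_i,Y_i)$, $i\le n$, be independent copies of a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$, with regression function

$$m(x)=E(Y\mid X=x).$$

We want a random set that contains the maximum point $x_0$ of $m$ with probability at least $1-e^{-\kappa^2}$ at the given sample size. Such sets are called universal confidence sets; the approach is due to Pflug [Pf03] and Vogel [Vog08]. Their size is governed by a growth condition $m(x_0)-m(x)\ge\mu(|x-x_0|)$.

Sinotina and Vogel [SV12, Theorem 3.7] treat $d=1$, bounded $Y$, and a twice differentiable regression function and design density. They centre the set at a maximizer of the Nadaraya–Watson estimator. With their best bandwidth, the radius is

$$\mu^{-1}\big(C(\kappa^2/n)^{1/4}\big).\tag{1.1}$$

For nondegenerate peaks, better estimation rates are known. Tsybakov [Tsy90] obtained the minimax rate $n^{-(s-1)/(2s+d)}$ for strongly concave functions of smoothness $s$ and a known design. Akhavan, Gogolashvili and Tsybakov [AGT22] allow an unknown design at the cost of a logarithm. For densities lying between two multiples of the same power near the mode, [AQZ21] gives minimax rates. Under unimodality, [PK25] gives finite-sample confidence sets that nearly attain them. Exact constants are known for uniform estimation [Kor93, Don94], for the value of the maximum [Lep93], and for testing in the supremum norm [LT00]. These works do not determine the best radius for a given one-sided growth condition and a given confidence level.

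We determine that radius for $s\ge2$, an interior mode and a design density of at least $g_0$. Suppose that the errors are $\sigma$-sub-Gaussian, that $\mu(t)=o(t^s)$ is regularly varying and sufficiently small, and that $\log(d+2)\le\kappa^2=o(n)$. Theorem 3.8 shows that the smallest radius is asymptotic to

$$\sqrt{\frac{d}{2(d+1)}}\;\mu^{-1}\!\left(L^{\frac d{2s+d}}\Big(\frac{\sigma^2\,\tau(\kappa^2,\ell_n)^2}{D^2g_0\,n}\Big)^{\frac s{2s+d}}\right),$$

where

$$\tau(a,\ell)=\begin{cases}\sqrt{2a}+\sqrt{2\ell},&a\le d^2\ell,\\[2pt] \sqrt{2(1+1/d)(a+d\ell)},&a\ge d^2\ell.\end{cases}\tag{1.2}$$

Here $L$ is the Hölder constant, and $\ell_n$ is an explicit logarithmic count of the places where a peak can hide. The number $D$ is the value of a convex extremal problem, which we solve for $d=1$, $s=2$. The leading factor is Jung's classical constant [Jun01]. The main points are the exact dependence (1.2) on the level, the constant $D$, and the fact that the centre need not know $\mu$.

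We also construct a set that is valid for every $n$, requires only a variance bound, and does not use $\mu$ (Theorem 3.3). It has optimal order for all $\mu(t)=ct^q$ with $q\ge2$ and small $c$ (Theorem 3.9). For quadratic growth, the radius $(\kappa^2/n)^{1/8}$ in (1.1) becomes $(\kappa^2/n)^{1/5}$. For $q\le s$ we obtain the order but not the constant. The smoothness, noise and design bounds are taken as known, and computational cost is not considered.

Section 2 contains the definitions and two deterministic results. Section 3 treats a single mode. Section 4 treats several modes and discusses the bandwidth. The Appendix evaluates $D$.

## 2. Universal confidence sets

Let $\chi=[0,1]^d$, and let $\chi_0$ be a concentric closed cube of side less than 1. Fix $s\ge2$ and put $k=\lceil s\rceil-1$. With Euclidean and operator norms, define

$$[f]_s=\sup_{x\ne y}\frac{|\nabla^kf(x)-\nabla^kf(y)|}{|x-y|^{s-k}}.$$

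Let $\mathcal F$ be the class of functions on $\chi$ with $[f]_s\le L$ and $|f|\le B$. Let $\Psi_0$ be the set of maximizers of $m$ on $\chi$. A growth function $\mu$ is nondecreasing, with $\mu(0)=0$ and $\mu(t)>0$ for $t>0$. We use the following conditions.

- **(A1)** $P(X\in A)\ge g_0\operatorname{vol}(A)$ for all Borel sets $A\subset\chi$, where $0<g_0\le1$.
- **(A2)** $m\in\mathcal F$.
- **(A3)** $E(e^{t(Y-m(X))}\mid X=x)\le e^{\sigma^2t^2/2}$ for $t\in\mathbb R$ and $x\in\chi$.
- **(A3′)** $\operatorname{Var}(Y\mid X=x)\le\sigma^2$ for $x\in\chi$.
- **(A4)** $\Psi_0\subset\chi_0$, and $\max_\chi m-m(x)\ge\mu(\operatorname{dist}(x,\Psi_0))$ for $x\in\chi$.

The bound $|Y|\le\sigma$ implies (A3), and (A3) implies (A3′). The assumptions of [SV12] on an interval give (A1)–(A3) with $s=2$.

Let $\mathcal P(\mu)$ consist of the laws satisfying (A1)–(A4) for which $\Psi_0=\{x_0\}$ is a single point. The *optimal radius* is

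$$\beta^*_{n,\kappa}=\inf\Big\{\beta:\ \text{some estimator }\hat x\text{ has }\sup_{P\in\mathcal P(\mu)}P(|\hat x-x_0|>\beta)\le e^{-\kappa^2}\Big\}.$$

We call $d,s,L,B,\sigma,g_0,\chi_0$ the model constants. Unspecified constants may depend on these and on a fixed $\mu$ or $\varepsilon$, but never on $n$, $\kappa$ or $P$. Our procedures use the data through finitely many polynomials. Rounding their coefficients to a fine lattice preserves all estimates and makes every set and choice measurable, so we do not discuss measurability again.

Let $\Pi$ be the space of polynomials of degree at most $k$. Taylor's formula and the equivalence of norms on $\Pi$ give, for a cube $Q$ of side $h$,

$$\sup_Q|\nabla^jf|\le Ch^{-j}\big(h^{-d/2}\|f\|_{L^2(Q)}+h^s[f]_s\big),\qquad 0\le j\le k.\tag{2.1}$$

Put $J=\sqrt{d/(2(d+1))}\ge1/2$. The first theorem will produce the centre of our ball. Its proof starts from the variance identity used in the classical proofs of the theorems of Jung and Kirszbraun.

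**Theorem 2.1 (Choice of the centre).** Let $S\subset\mathbb R^d$ be finite and nonempty, $T:S\to\mathbb R$ and $r:S\to(0,\infty)$. Let $q\ge2$, $a,v>0$, $b,\ell\ge0$ and $\Delta=b+v\tau(a,\ell)$. Suppose that for all distinct $x,y_1,\dots,y_l\in S$ with $l\le d$ there are $u_0,\dots,u_l\ge0$ such that

$$u_0^2+\sum_{j=1}^l(u_j^2-2\ell)_+\le2a,\tag{2.2}$$

$$\Delta\Big(\frac{|x-y_j|}{r(x)}\Big)^q+T(y_j)-T(x)\le b+v(u_0+u_j),\qquad 1\le j\le l.\tag{2.3}$$

Then some $\hat x\in\operatorname{conv}S$ satisfies $|\hat x-x|\le Jr(x)$ for all $x\in S$.

*Proof.* Let $\hat x$ minimize $\max_{x\in S}|\hat x-x|/r(x)$, and let $R$ be the minimum. The point $\hat x$ lies in the convex hull of the points attaining the maximum, since otherwise a small step towards that hull would lower the maximum. By Carathéodory's theorem, $\hat x=\sum\lambda_ix_i$ is a convex combination of at most $d+1$ such points. Put

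$$r_i=r(x_i),\qquad t_{ij}=|x_i-x_j|,\qquad \pi_i=\frac{\lambda_ir_i}{\sum_j\lambda_jr_j},\qquad p=\frac d{d+1}.$$

Then $\sum_{i\ne j}\pi_i\pi_j=1-\sum\pi_i^2\le p$.

Let $\ell_*=\min(\ell,a/d^2)$ and $e=\sqrt{2\ell}-\sqrt{2\ell_*}$. In both cases of (1.2),

$$\tau(a,\ell)=e+\sqrt{2(a+d\ell_*)/p}.$$

Moreover, $(u-e)_+^2\le2\ell_*+(u^2-2\ell)_+$ for $u\ge0$. Apply the hypothesis to $x=x_i$ and the other points $x_j$, and call the resulting numbers $u_i$ and $u_{ij}$. Then

$$u_i^2+\sum_{j\ne i}(u_{ij}-e)_+^2\le2(a+d\ell_*).$$

With $V_i=(1-\pi_i)^2+\sum_{j\ne i}\pi_j^2$, the Cauchy–Schwarz inequality gives

$$\sum_{j\ne i}\pi_j(u_i+u_{ij})\le(1-\pi_i)e+\sqrt{2(a+d\ell_*)V_i}.$$

Since $\sum\pi_iV_i=1-\sum\pi_i^2\le p$, the $\pi$-average of the right side is at most $p\,\tau(a,\ell)$.

Now sum (2.3) with the weights $\pi_i\pi_j$. The terms containing $T$ cancel, leaving

$$\sum_{i\ne j}\pi_i\pi_j(t_{ij}/r_i)^q\le p.$$

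By Hölder's inequality, the same holds with exponent 2. Symmetrizing and using $r_i^{-2}+r_j^{-2}\ge2/(r_ir_j)$, we get $\sum\pi_i\pi_jt_{ij}^2/(r_ir_j)\le p$. Therefore

$$2R^2\sum_i\lambda_ir_i^2=\sum_{i,j}\lambda_i\lambda_jt_{ij}^2\le p\Big(\sum_i\lambda_ir_i\Big)^2\le p\sum_i\lambda_ir_i^2,$$

and $R\le J$. ∎

The second theorem shows that smoothness can strengthen the growth condition. A local statement of this kind, for orders up to 3, is given by Rebjock and Boumal [RB23, Appendix B]. We need orders below 4 and a uniform constant.

**Theorem 2.2 (Gap in the growth orders).** Let $2\le q<s':=\min(s,4)$. If (A2) and (A4) hold with $\mu(t)=ct^q$, then (A4) holds with $\mu(t)=c't^2$. Here $c'>0$ depends only on $c$, $q$ and the model constants.

*Proof.* Put $F=\max m-m\ge0$. By (2.1), $[F]_{s'}\le C$. Let $y\in\Psi_0$ and let $H$ be the Hessian of $F$ at $y$. All displacements $z$ below are small enough that $y\pm z\in\chi$. Odd terms cancel in $F(y+z)+F(y-z)$, so

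$$F(y+z)\le z^THz+C|z|^{s'}.\tag{2.4}$$

If also $y+z\in\Psi_0$, the restriction of $F$ to the segment has double zeros at both ends. By Rolle's theorem, its second derivative vanishes somewhere on the segment, and so does its third if $s'>3$. Hence

$$z^THz\le C|z|^{s'}.\tag{2.5}$$

Let $\lambda>0$ be an eigenvalue of $H$, with unit eigenvector $e$. Fix $M>4C(3/2)^{s'}$ and define $t$ by $\lambda=Mt^{s'-2}$. If $\lambda$ is below a sufficiently small constant $\lambda_0$, then (2.4), (A4) and $q<s'$ give $\operatorname{dist}(y+te,\Psi_0)\le t/2$. So there is $y+z\in\Psi_0$ with $\langle z,e\rangle\ge t/2$ and $|z|\le3t/2$. Then (2.5) gives $\lambda t^2/4\le C(3t/2)^{s'}$, contrary to the choice of $M$. Thus all nonzero eigenvalues are at least $\lambda_0$.

Let $x$ have small distance $t$ from $\Psi_0$, and let $y$ be a nearest point. Write $x-y=z_0+z_1$ with $z_0\in\ker H$ and $z_1\perp\ker H$. By (2.4) and (A4), $\operatorname{dist}(y+z_0,\Psi_0)\le t/2$, so $|z_1|\ge t/2$. Consequently

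$$F(x)\ge\lambda_0t^2/8-Ct^{\min(s,3)}\ge\lambda_0t^2/16$$

for $t$ below a constant $t_0$. For $t\ge t_0$, use $ct^q\ge ct_0^{q-2}t^2$. ∎

## 3. Approximation of the regression function with a single mode

We fit polynomials on a well-spread part of the design. This avoids any smoothness assumption or upper bound on the design density.

**Lemma 3.1.** Assume (A1) and (A2). Let $0<\varepsilon\le1$, and let $Q\subset\chi$ be a cube of side $h$. There is a design event, of probability at least $1-Ce^{-c_\varepsilon nh^d}$, on which an estimator $\hat p\in\Pi$ and its conditional mean $\bar p$ given the design have the following properties.

1. $\sup_Q|\bar p-m|\le Ch^s$.
2. Put $\xi_Q^2=ng_0\|\hat p-\bar p\|^2_{L^2(Q)}/((1+\varepsilon)\sigma^2)$. Conditionally on the design, $E\xi_Q^2\le\dim\Pi$ under (A3′). Under (A3), $Ee^{t\xi_Q^2/2}\le(1-t)^{-\dim\Pi/2}$ for $0<t<1$.
3. The estimator uses only observations in the interior of $Q$.

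*Proof.* The event is that some set $I$ of indices of points in the interior of $Q$ satisfies

$$\frac{ng_0}{1+\varepsilon}\int_Qp^2\le\sum_{i\in I}p(X_i)^2\le2ng_0\int_Qp^2\qquad\text{for all }p\in\Pi.\tag{3.1}$$

By (A1), the law of $X$ is a mixture that gives weight $g_0h^d$ to the uniform law on $Q$. Take the indices drawn from this component. Bernstein's inequality for the entries of their Gram matrix, in an orthonormal basis of $\Pi$, gives the probability bound.

On the event, choose the first $I$ satisfying (3.1) in a fixed ordering, and let $\hat p$ be the least squares fit on $I$. The Taylor remainder of $m$ on $Q$ is at most $Ch^s$, and $|I|\le2ng_0h^d$. Least squares reproduces $\Pi$ and contracts the empirical norm, so (3.1) and (2.1) give assertion 1.

By (3.1), $\sigma^2\xi_Q^2\le|Ae|^2$, where $e$ is the error vector and $A$ is an orthogonal projection of rank $\dim\Pi$. This gives the bound on the mean. Under (A3), with an independent standard normal vector $G$,

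$$Ee^{t|Ae|^2/(2\sigma^2)}=Ee^{\sqrt t\langle AG,e\rangle/\sigma}\le Ee^{t|AG|^2/2}=(1-t)^{-\dim\Pi/2}.\qquad∎$$

The next lemma uses the majority device of Nemirovski and Yudin [NY83].

**Lemma 3.2.** Assume (A1), (A2) and (A3′). There is $A$, depending only on the model constants, with the following property. For each cube $Q\subset\chi$ of side $h$ with $nh^{2s+d}\ge1$, some estimator $p_Q\in\Pi$ satisfies

$$P\big(\sup_Q|p_Q-m|>Ah^s\big)\le\exp\big(-(3d+2)nh^{2s+d}\big).$$

*Proof.* If $h$ exceeds a small constant, take $p_Q=0$ and $A$ large. Otherwise form $M=\lceil8(3d+2)nh^{2s+d}\rceil$ disjoint groups, each with at least $c'h^{-2s-d}$ observations. By Lemma 3.1 and Markov's inequality, each group gives a polynomial within $A'h^s$ of $m$ on $Q$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the groups succeed, except with probability $e^{-M/8}$. Choose a group polynomial within $2A'h^s$ of more than half of the group polynomials. Its error is at most $3A'h^s$. ∎

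For $\kappa\ge1$, put

$$h_0=\Big(\frac{\kappa^2}n\Big)^{\frac1{2s+d}},\qquad h(t)=\Big(\frac{\kappa^2+\log(1+t/h_0)}n\Big)^{\frac1{2s+d}},\qquad E(t)=h(t)^{s-1}\min\{t,h(t)\}.$$

Say that $f\in\mathcal F$ *fits at* $x$ if $\sup_Q|f-p_Q|\le Ah^s$ for every dyadic cube $Q\subset\chi$ whose side $h$ is at least $h(\operatorname{dist}(x,Q))$. Define

$$\hat\Psi_{n,\kappa}=\{x\in\chi:\ x\text{ maximizes some }f\in\mathcal F\text{ that fits at }x\}.$$

Regions consisting of all functions that fit the data are used in [DKM07]. Critical values that depend on the distance from a candidate optimizer are used in [RD08].

**Theorem 3.3 (A set for every sample size).** Assume (A1), (A2) and (A3′), and let $x_0\in\Psi_0$. For all $n$ and $\kappa\ge1$, with probability at least $1-e^{-\kappa^2}$,

$$x_0\in\hat\Psi_{n,\kappa}\subset\{x:\ m(x_0)-m(x)\le C_1E(|x-x_0|)\},$$

where $C_1$ depends only on the model constants. If (A4) holds and $\Psi_0=\{x_0\}$, then on this event all points of $\hat\Psi_{n,\kappa}$ are within

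$$\beta_{n,\kappa}=\sup\{t\in[0,\sqrt d]:\ \mu(t)\le C_1E(t)\}\tag{3.2}$$

of $x_0$.

*Proof.* Fix a dyadic side $h\ge h_0$ and put $u=nh^{2s+d}\ge\kappa^2$. The cubes of this side that are tested at $x_0$ lie within distance $he^u$ of $x_0$. Their number is at most $(2e^u+2)^d\le e^{3du}$. The value of $u$ at least doubles when $h$ doubles. By Lemma 3.2, $m$ fails to fit at $x_0$ with probability at most $\sum_{j\ge1}e^{-2j\kappa^2}\le e^{-\kappa^2}$.

Suppose that $m$ fits at $x_0$, so that $x_0\in\hat\Psi_{n,\kappa}$. Let $f$ fit at its maximizer $x$, put $t=|x-x_0|$, and let $y$ lie on the segment from $x$ to $x_0$. If $h(t)\le1$, then $y$ belongs to a dyadic cube with side in $[h(t),2h(t))$, and this cube is tested at both points. By (2.1),

$$|(m-f)(y)|\le Ch(t)^s,\qquad|\nabla(m-f)(y)|\le Ch(t)^{s-1}.$$

If $h(t)>1$, these bounds follow from (2.1) on $\chi$. Since $f(x)\ge f(x_0)$,

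$$m(x_0)-m(x)\le(m-f)(x_0)-(m-f)(x)\le C_1E(t).\qquad∎$$

We turn to the exact constant. Call a pair of functions on $\mathbb R^d$ *admissible* if

$$[f_0]_s\le1,\qquad[f_1]_s\le1,\qquad f_0\le0,\qquad f_1\le f_1(0)=1.$$

Put

$$D=\inf\{\|f_1-f_0\|_2:\ (f_0,f_1)\text{ admissible}\}.\tag{3.3}$$

A dilated bump shows that $D<\infty$, and (2.1) shows that $D>0$. Obtaining a kernel from an extremal problem follows Donoho [Don94]. Here the problem has additional one-sided constraints. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$.

**Lemma 3.4.** Let $0<\varepsilon\le1/4$.

(a) There is a compactly supported admissible pair with $\|f_1-f_0\|_2^2\le(1+\varepsilon)D^2$ and $f_1(x)\le1-c'\min(|x|,1)^s$ for some $c'>0$.

(b) There are $R\ge1$, $K\in L^2([-R,R]^d)$ and $b_0,b_1\ge0$ with

$$\int K=1,\qquad b_0+b_1+(1-\varepsilon)D\|K\|_2\le1,$$

such that every $f$ on $[-R,R]^d$ with $[f]_s\le1$ satisfies $\int Kf\le\max f+b_0$. If $f$ is maximal at 0, then also $\int Kf\ge f(0)-b_1$.

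*Proof.* (a) Let $[f]_s\le1$, and put $\zeta(x)=\varphi(M^{-1}\log(1+|x|^2))$ with $M\ge1$. We claim that $[\zeta f]_s\le1+C_f/M$. We have

$$|\nabla^jf|\le C_f(1+|x|)^{s-j}\quad(j\le k),\qquad|\nabla^j\zeta|\le C_jM^{-1}(1+|x|)^{-j}\quad(j\ge1).$$

Thus $G=\nabla^k(\zeta f)-\zeta\nabla^kf$ satisfies $|\nabla^jG|\le C_fM^{-1}(1+|x|)^{s-k-j}$ for $j=0,1$. Use $j=1$ when $|x-y|\le(1+|x|)/2$, and $j=0$ otherwise. This gives $|G(x)-G(y)|\le C_fM^{-1}|x-y|^{s-k}$. For $|x|\le|y|$ we also have

$$|\zeta(y)-\zeta(x)|\,|\nabla^kf(x)|\le\frac{C_f}M(1+|x|)^{s-k}\log\Big(1+\frac{|x-y|}{1+|x|}\Big)\le\frac{C_f}M|x-y|^{s-k}.$$

The remaining part of the increment is $\zeta(y)(\nabla^kf(y)-\nabla^kf(x))$, so the claim follows.

Take a nearly optimal pair and replace it by

$$\zeta f_0,\qquad(1-\eta)\zeta f_1+\eta\,\varphi(|x|)(1-|x|^2).$$

Choose $M$ large and then $\eta>0$ small. A dilation by a factor close to 1 restores the seminorm bounds and proves (a).

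(b) Let $D_R\le D$ be the infimum (3.3) for pairs defined only on $[-R,R]^d$. We first show that $D_R\to D$. Take nearly optimal pairs along a sequence $R\to\infty$. By (2.1), their differences are locally bounded in $C^k$.

If $s=2$, then $f_1(0)=1$ and $\nabla f_1(0)=0$ also bound $f_1$ locally. The Arzelà–Ascoli theorem and Fatou's lemma give an admissible pair at distance at most $\lim D_R$.

If $s>2$, the differences have a subsequential limit $u$ with $[u]_s\le2$, $u(0)\ge1$ and $\|u\|_2\le\lim D_R$. Take its even part and divide by $u(0)$. The new $u$ is bounded, even and $C^2$, so $|u(x)-1|\le M|x|^2$ for some $M$. Quadratics have seminorm zero. Hence

$$f_0=\tfrac12(1-u)-M|x|^2,\qquad f_1=\tfrac12(1+u)-M|x|^2\tag{3.4}$$

is an admissible pair with difference $u$. Thus $D_R\to D$ in both cases.

Fix $R$ with $D_R\ge(1-\varepsilon)D$. The differences form a convex set in $L^2([-R,R]^d)$. Normalizing the point of its closure nearest to 0 gives a unit vector $K'$ with $\int K'(f_1-f_0)\ge D_R$ for all pairs. The pair $(0,1)$ shows that $\int K'>0$. Put

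$$K=K'\Big/\!\int K',\qquad b_0=\sup\int Kf_0,\qquad b_1=1-\inf\int Kf_1.$$

Then $b_0,b_1\ge0$. As $f_0$ and $f_1$ vary independently, $1-b_0-b_1\ge D_R\|K\|_2$. The last assertions follow by taking $f_0=f-\max f$ and $f_1=f-f(0)+1$. ∎

For the asymptotic results we assume:

- **(A5)** As $t\downarrow0$, $\mu(t)=o(t^s)$, and $\mu(ut)/\mu(t)\to u^q$ for some finite $q$ and all $u>0$. The levels $\kappa=\kappa_n$ satisfy $\log(d+2)\le\kappa^2=o(n)$.

Necessarily $q\ge s$. Examples are $t^q$ with $q>s$, and $t^s/\log(1/t)$ near 0. Put $\mu^{-1}(u)=\inf\{t:\mu(t)\ge u\}$. We use the following standard facts [BGT87, Section 1.5].

- The convergence in (A5) is uniform for bounded $u$, and $\log\mu(t)/\log t\to q$.
- The inverse is regularly varying with index $1/q$, and $\mu(\mu^{-1}(u))\sim u$.
- For $M\ge1$, Potter's bounds give $\mu(Mt)\ge c'M\mu(t)$ if $t$ is small and $Mt\le\sqrt d$. They give $\mu^{-1}(Mu)\le CM\mu^{-1}(u)$ if $Mu$ is small.

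With $\nu=n^{-1/(2s+d)}$, define for large $n$

$$\ell_n=d\log\frac{\mu^{-1}(\nu^s)}\nu,\qquad\tau_n=\tau(\kappa^2,\ell_n),$$

$$h_n=\Big(\frac{\sigma^2\tau_n^2}{D^2L^2g_0n}\Big)^{\frac1{2s+d}},\qquad\delta_n=Lh_n^s,\qquad\rho_n=\mu^{-1}(\delta_n).\tag{3.5}$$

Then $\ell_n\to\infty$, $\ell_n=O(\log n)$ and $\tau_n^2\asymp\kappa^2+\ell_n$. The facts above give

$$\rho_n\to0,\qquad h_n=o(\rho_n),\qquad d\log(\rho_n/\nu)=\ell_n+O(\log\tau_n),\qquad\log(h_n/\nu)=O(\log\tau_n).\tag{3.6}$$

As a function of $(\sqrt a,\sqrt\ell)$, $\tau$ is Lipschitz and homogeneous of degree one.

**Lemma 3.5.** For each $0<\varepsilon\le1/4$ there is an estimator $\hat x$, not depending on $\mu$, with the following property. Under (A5), for all large $n$,

$$\sup_{P\in\mathcal P(\mu)}P\big(|\hat x-x_0|>(1+C_d\varepsilon)J\rho_n\big)\le e^{-\kappa^2},$$

where $C_d$ depends only on $d$.

*Proof.* **Construction.** Apply Theorem 3.3 to the first $\lceil\varepsilon n\rceil$ observations, with $\kappa^2+1$ in place of $\kappa^2$. Call the resulting set $\hat\Psi$ and its diameter $\hat\rho$. Put $\hat\ell=d\log_+(\hat\rho/\nu)$. Define $\hat\tau,\hat h,\hat\delta$ by (3.5) with $\hat\ell$ in place of $\ell_n$, and put

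$$\hat q=\max\{2,\ \log\hat\delta/\log\hat\rho\}.$$

Take $K,R,b_0,b_1$ from Lemma 3.4. Partition space into cubes of side $\eta\hat h$, where $\eta\le1$ is fixed below. On each cube meeting a window $x+\hat h[-R,R]^d$ with $x\in\hat\Psi$, apply Lemma 3.1 to the remaining $n_2$ observations. This gives a piecewise polynomial $\hat m$. Set

$$T(x)=\int K(u)\,\hat m(x+\hat hu)\,du,\qquad v=\sigma\|K\|_2\sqrt{\frac{1+\varepsilon}{n_2g_0\hat h^d}}.$$

Let $\xi(x)^2$ be the sum of $\xi_Q^2$ over the cubes meeting the window of $x$. By Lemma 3.1 and the Cauchy–Schwarz inequality, we can fix $\eta$, depending only on $\varepsilon$ and the model constants, so that on the design events

$$\Big|T(x)-\int K(u)\,m(x+\hat hu)\,du\Big|\le\varepsilon\hat\delta/2+v\xi(x).\tag{3.7}$$

Call points *separated* if their pairwise distances exceed $w=2(R+1)\sqrt d\,\hat h$. Separated points use disjoint collections of cubes. Put

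$$a=(1+\varepsilon)(\kappa^2+\varepsilon^2\hat\tau^2),\qquad\ell=(1+\varepsilon)\hat\ell,\qquad b=(b_0+b_1+2\varepsilon)\hat\delta,\qquad\Delta=b+v\tau(a,\ell).$$

A number $r>0$ is *acceptable* for $x\in\hat\Psi$ if (2.2) and (2.3), with $q=\hat q$ and $r(x)=r$, can be satisfied for every separated tuple $x,y_1,\dots,y_l$ in $\hat\Psi$ with $l\le d$. Discard the points that have no acceptable number. For the others, let $r(x)$ be $w$ plus the infimum of the acceptable numbers. Then $r(x)$ is itself acceptable.

Select a remaining point whose value $r(x)$ is within $w$ of the infimum over all remaining points. Delete its closed $w$-ball, and repeat. This produces a finite separated set $S$. Let $\hat x$ be the point given by Theorem 2.1. For every $x\in\hat\Psi$ that has an acceptable number,

$$|\hat x-x|\le J(r(x)+w)+w.\tag{3.8}$$

If any step is undefined, take any point of $\hat\Psi$, or the centre of $\chi$ if $\hat\Psi$ is empty.

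**First stage.** Condition on a first subsample for which the conclusion of Theorem 3.3 holds. This excludes probability at most $e^{-\kappa^2-1}$. By (3.6), the first-stage function $E$ satisfies $E(M\rho_n)\le C\delta_n(1+\log M)$ for $M\ge1$. On the other hand, $\mu(M\rho_n)\ge c'M\delta_n$ as long as $M\rho_n\le\sqrt d$. Hence $\hat\rho\le C\rho_n$.

Since $x_0\in\hat\Psi$ and $\hat x\in\operatorname{conv}\hat\Psi$, we have $|\hat x-x_0|\le\hat\rho$. This settles the case $\hat\rho\le\rho_n/2$. In the remaining case $\hat\rho\asymp\rho_n$, and uniformly

$$\hat\tau\sim\tau_n,\qquad\hat\delta\sim\delta_n,\qquad\hat q\to q,\qquad w=o(\rho_n).$$

For large $n$, all cubes used lie in $\chi$, because $x_0\in\chi_0$.

**Second stage.** There are at most $Ce^{\hat\ell}$ cubes, and at most $Ce^{\hat\ell}$ different collections of cubes belonging to a window. Each collection has bounded size. Since $n\hat h^d/\hat\tau^2\to\infty$, all design events hold except with probability $o(e^{-\kappa^2})$.

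Given the design, the $\xi_Q$ are independent. Apply Lemma 3.1 with $t=1/(1+\varepsilon)$, Markov's inequality and a union bound over collections. Except with probability

$$C\sum_{l=0}^de^{l\hat\ell}\,e^{-(a+l\ell)/(1+\varepsilon)}\le Ce^{-\kappa^2-\varepsilon^2\hat\tau^2}=o(e^{-\kappa^2}),$$

every separated tuple $x_0,y_1,\dots,y_l$ in $\hat\Psi$ with $0\le l\le d$ satisfies

$$\xi(x_0)^2+\sum_j\xi(y_j)^2\le2a+2l\ell.$$

Applying this to the subtuple on which $\xi(y_j)^2>2\ell$ gives (2.2) with $u_0=\xi(x_0)$ and $u_j=\xi(y_j)$.

The functions $u\mapsto m(y+\hat hu)/\hat\delta$ have seminorm at most 1. So (3.7), Lemma 3.4(b) and (A4) give

$$T(y_j)-T(x_0)\le-\mu(|y_j-x_0|-w)+(b_0+b_1+\varepsilon)\hat\delta+v(u_0+u_j).$$

Uniformly for $w<t\le C\rho_n$, we have $\mu(t-w)\ge\delta_n(t/\rho_n)^{\hat q}-o(\delta_n)$. Thus $\rho_n(\Delta/\delta_n)^{1/\hat q}$ is acceptable for $x_0$.

Finally, $v\hat\tau=D\|K\|_2\hat\delta\sqrt{(1+\varepsilon)n/n_2}$ and $\tau(a,\ell)\le(1+C_d\varepsilon)\hat\tau$. By Lemma 3.4(b), $\Delta\le(1+C_d\varepsilon)\hat\delta$ after enlarging $C_d$. Now (3.8) gives the stated radius. The total exceptional probability is $(e^{-1}+o(1))e^{-\kappa^2}$. ∎

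For lower bounds we use the *test models*. The design has density $g_0$ on $\chi$, and any remaining mass lies outside $\chi$ and carries no information. Given $X=x\in\chi$, the response is either $N(m(x),\sigma^2)$ or takes the values $\pm\sigma$ with mean $m(x)$. Either choice will do. All functions used satisfy $|m|\le\min(B,\sigma/2)$. The Kullback–Leibler divergence between two samples is then at most $Cn\|m-m'\|_2^2$.

Hiding a bump at one of many sites is a standard device; see [LT00]. We place the sites near the vertices of a simplex.

**Lemma 3.6.** There are $c_0>0$ and, for each $0<\varepsilon\le1/4$, a number $c_\varepsilon>0$, none depending on $\mu$, with the following property. Suppose that

$$\mu(t)\le c_0t^s\ \text{ on }[0,\sqrt d],\qquad0<\rho\le c_\varepsilon,\qquad\mu(t)\le c_\varepsilon t^s\ \text{ on }[0,2\rho].$$

Put $\delta=\mu(\rho)=Lh^s$, and take $f_0,f_1$ from Lemma 3.4(a). Then there are a function $m_*$ and sets $Z_0,\dots,Z_d\subset\chi_0$, each with $N\asymp(\rho/h)^d$ points, such that:

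1. For each $z\in\bigcup Z_j$, the function $m_z=m_*+\delta(f_1-f_0)((\cdot-z)/h)$ satisfies (A2) and (A4) with $\Psi_0=\{z\}$. The differences $m_z-m_*$ have disjoint supports, on which $|m_z|+|m_*|\le C\delta$.
2. Different sets $Z_j$ are at least $\rho/4$ apart, and every point of $\mathbb R^d$ has distance at least $(1-3\varepsilon)J\rho$ from one of them.

*Proof.* Move the origin to the centre of $\chi$. Let $V=\{x:\langle e_j,x\rangle\le b,\ 0\le j\le d\}$, with unit normals $e_j$, be a centred regular simplex of edge length $(1-\varepsilon)\rho$. Put

$$W(x)=c_1\sum_j(\langle e_j,x\rangle-b)_+^s.$$

Choose $c_1$, depending only on the model constants, so that $[W]_s\le L/2$ and $W\le\min(B,\sigma/2)/2$ on $\chi$. The circumradius of $V$ is $db$, so $W(x)\ge c_1d^{-s}\operatorname{dist}(x,V)^s$.

Let $f_0,f_1$ be supported in the ball of radius $R\ge1$, and let $M>2R$ be a large constant. If $c_\varepsilon$ is small, so is $h/\rho$. We can then choose $Z_j\subset V$ within $\varepsilon\rho$ of the $j$th vertex, with all sites at least $Mh$ from each other and from the boundary of $V$. Assertion 2 follows because the circumradius equals $J(1-\varepsilon)\rho$. Set

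$$m_*=-W+\delta\sum_zf_0((\cdot-z)/h).$$

To check the seminorm, first let $|x-y|<(M-2R)h$. Then either only $W$ or only one bump contributes to the increment of $\nabla^km_z$. For larger distances the increment is at most $(L/2)|x-y|^{s-k}+CLh^{s-k}$. So $[m_z]_s\le L$ if $M$ is large. The required bound on $|m_z|$ holds for small $c_\varepsilon$.

To check the growth, note that $m_z(z)=\delta$, and put $t=|x-z|$.

- If $t\le Rh$, then $\delta-m_z(x)\ge c'LR^{-s}t^s\ge\mu(t)$ for small $c_\varepsilon$.
- If $Rh<t\le\rho$, then $\delta-m_z(x)\ge\delta\ge\mu(t)$.
- If $\rho<t\le2\rho$, then $\operatorname{dist}(x,V)\ge\varepsilon t$, so $-m_z(x)\ge W(x)\ge\mu(t)$ for small $c_\varepsilon$.
- If $t>2\rho$, then $\operatorname{dist}(x,V)\ge t/2$, and the same conclusion holds for $c_0\le c_1(2d)^{-s}$.

For later use, we also take $c_0\le c_{1/4}$. ∎

**Lemma 3.7.** Assume (A5) and $\mu(t)\le c_0t^s$ on $[0,\sqrt d]$. Then $\liminf\beta^*_{n,\kappa}/\rho_n\ge J$.

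*Proof.* Write $\tau=\tau_n$ and $\ell=\ell_n$. By passing to subsequences, we may assume that $\kappa^2/\tau^2$ and $\ell/\tau^2$ converge. Apply Lemma 3.6 with $\rho=(1-\varepsilon)^{1/q}\rho_n$. Then $\delta\sim(1-\varepsilon)\delta_n$ and $\log N=\ell+o(\tau^2)$. Also,

$$ng_0\|m_z-m_*\|_2^2/\sigma^2\sim\theta^2\tau^2,\qquad\theta^2=(1-\varepsilon)^{2+d/s}\|f_1-f_0\|_2^2/D^2.$$

Here $\theta<1$, and $\theta\to1$ as $\varepsilon\to0$.

In a test model, let $\Lambda_z$ be the likelihood ratio of $m_z$ to $m_*$, and let $\bar\Lambda_j$ be its average over $Z_j$. For any estimator, the events $\{\operatorname{dist}(\hat x,Z_j)\ge(1-3\varepsilon)J\rho\}$ cover the sample space. Hence

$$(d+1)\max_zP_z\big(|\hat x-z|\ge(1-3\varepsilon)J\rho\big)\ge E_*\min_j\bar\Lambda_j.\tag{3.9}$$

It suffices to show that, for small $\varepsilon$, the right side eventually exceeds $(d+1)e^{-\kappa^2}$.

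The sum $\sum_i(m_z-m_*)^2(X_i)/\sigma^2$ has terms bounded by $C\delta^2$. By Bernstein's inequality, it differs from its mean by more than $\sqrt\delta\,\tau^2$ with probability at most $2e^{-c'\tau^2/\delta}$. There are $e^{O(\tau^2)}$ sites. So, with probability tending to 1, all these sums equal $(\theta^2+o(1))\tau^2$.

Condition on such a design. The $\Lambda_z$ are then independent with mean 1, and for each real $t$,

$$\log E_*\Lambda_z^t=t(t-1)\theta^2\tau^2/2+o(\tau^2),\tag{3.10}$$

uniformly in the site and the design. For normal errors this is immediate. For binary responses, each factor of $\Lambda_z$ is $1+U$ with $E_*U=0$, $|U|\le C\delta$ and $E_*U^2=(m_z-m_*)^2/(\sigma^2-m_*^2)$. Taylor's formula then gives (3.10).

*Case 1: $\kappa^2/\tau^2\to0$.* Then $\tau^2\sim2\ell$. Choose $p\in(1,2]$ with $p\theta^2<1$. For independent centred variables, the von Bahr–Esseen inequality [BE65] states that $E|\sum U_i|^p\le2\sum E|U_i|^p$. It gives

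$$E_*|\bar\Lambda_j-1|^p\le C\exp\{-(p-1)(1-p\theta^2)\ell+o(\ell)\}\to0.$$

So the right side of (3.9) tends to 1, whereas $(d+1)e^{-\kappa^2}\le(d+1)/(d+2)$.

*Case 2: $\kappa^2/\tau^2$ has a positive limit.* Put $y=\max\{\sqrt{2\ell},\tau/(d+1)\}$. By (1.2),

$$\tfrac12(\tau-y)^2+d(y^2/2-\ell)=\kappa^2,\tag{3.11}$$

and $(\tau-y)/\tau$ has a positive limit. Take $\varepsilon$ so small that $\theta\tau>y$ eventually.

By (3.10) and the Gärtner–Ellis theorem [DZ98, Theorem 2.3.6], $\tau^{-2}\log\Lambda_z$ obeys a large deviation principle with speed $\tau^2$ and rate function $u\mapsto(u+\theta^2/2)^2/(2\theta^2)$. Thus

$$P_*\big(\log\Lambda_z\ge\theta\tau y-\theta^2\tau^2/2\big)\ge e^{-y^2/2-o(\tau^2)}.$$

This is uniform, since the theorem applies to every sequence of sites and retained designs. By independence and $y^2\ge2\ell$, each $Z_j$ contains such a site with probability at least $e^{\ell-y^2/2-o(\tau^2)}$. If all $d+1$ sets do, then $\min_j\bar\Lambda_j\ge N^{-1}e^{\theta\tau y-\theta^2\tau^2/2}$. Using (3.11), we obtain

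$$\begin{aligned}E_*\min_j\bar\Lambda_j&\ge\exp\{-\tfrac12(\theta\tau-y)^2-d(y^2/2-\ell)-o(\tau^2)\}\\&\ge\exp\{-\kappa^2+\tfrac12(1-\theta)^2\tau^2-o(\tau^2)\}.\end{aligned}$$

This eventually exceeds $(d+1)e^{-\kappa^2}$. Letting $\varepsilon\to0$ completes the proof. ∎

We can now state the main result.

**Theorem 3.8 (Exact radius).** Let $s\ge2$ and assume (A5). Suppose that $\mu(t)\le c_0t^s$ on $[0,\sqrt d]$, where $c_0>0$ depends only on the model constants. Then

$$\beta^*_{n,\kappa}\sim\sqrt{\frac d{2(d+1)}}\;\mu^{-1}\!\left(L^{\frac d{2s+d}}\Big(\frac{\sigma^2\,\tau(\kappa^2,\ell_n)^2}{D^2g_0\,n}\Big)^{\frac s{2s+d}}\right),$$

with $\tau$, $D$ and $\ell_n$ given by (1.2), (3.3) and (3.5).

For each $\varepsilon>0$, one estimator that does not depend on $\mu$ attains $1+\varepsilon$ times this radius for every such $\mu$ and all large $n$. The upper bound does not need the condition involving $c_0$. The lower bound holds already for normal errors, and also for responses with $|Y|\le\sigma$.

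*Proof.* Combine Lemmas 3.5 and 3.7. ∎

Coverage here is uniform over $\mathcal P(\mu)$. The sample size from which it holds depends on $\mu$, $\varepsilon$ and $(\kappa_n)$, and we have not made it explicit. The next theorem has no such threshold and includes steeper peaks. Put

$$\bar h=\Big(\frac{\kappa^2+\log n}n\Big)^{\frac1{2s+d}},\qquad\gamma=\begin{cases}s-1,&2\le q<\min(s,4),\\ (s-1)/(q-1),&\min(s,4)\le q\le s,\\ s/q,&q>s.\end{cases}$$

**Theorem 3.9 (Rates for power growth).** Let $s,q\ge2$ and $\mu(t)=ct^q$, with $c>0$ sufficiently small in terms of $q$ and the model constants. For all $n$ and $\log(d+2)\le\kappa^2\le n$,

$$\beta^*_{n,\kappa}\asymp h_0^{\gamma}\quad\text{if }q\le s,\qquad\qquad\beta^*_{n,\kappa}\asymp\bar h^{\gamma}\quad\text{if }q>s.$$

The set $\hat\Psi_{n,\kappa}$ attains the upper bounds for every $c>0$, even when (A3) is replaced by (A3′).

*Proof.* **Upper bounds.** By Theorem 2.2, we may replace $q$ by 2 if $q<\min(s,4)$. Let $t$ belong to the set in (3.2). If $q>s$, then $t^q\le Ch(t)^s\le C\bar h^s$. If $q\le s$, then $t^s\le Ct^q\le Ch(t)^s$. Hence

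$$t/h_0\le C\big(1+\log(1+t/h_0)\big)^{1/(2s+d)}.$$

It follows that $t\le Ch_0$ and $h(t)\le Ch_0$. Now (3.2) gives $t^{q-1}\le Ch_0^{s-1}$.

**Lower bounds.** Suppose that two laws can be tested with both error probabilities at most $\alpha=e^{-\kappa^2}\le1/3$. Their divergence is then at least $(1-2\alpha)\log((1-\alpha)/\alpha)\ge c'\kappa^2$. Take $h=c''h_0$ with $c''$ small. If two functions in the model satisfy $\|m-m'\|_2^2\le Ch^{2s+d}$, it follows that $\beta^*_{n,\kappa}$ is at least half the distance between their modes.

For $q\ge s$, use two sites from different sets in Lemma 3.6, with $\varepsilon=1/4$ and $c\rho^q=Lh^s$. This gives $\beta^*_{n,\kappa}\ge c'h_0^{s/q}$. For $q>s$ we have

$$\ell_n=\frac{d(1-s/q)}{2s+d}\log n+O(1).$$

Since $\beta^*_{n,\kappa}$ is nondecreasing in $\kappa$, Lemma 3.7 at $\kappa^2=\log(d+2)$ supplies the term $\log n$ for large $n$. For bounded $n$, $\bar h\asymp h_0$.

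For $q<s$, move the origin to the centre of $\chi$. Put $\rho=h^\gamma\le h$ and $z=(\rho,0,\dots,0)$. With a small constant $c_1$, choose

$$(\lambda,W)=\begin{cases}(c_1,\ 0),&q<4,\\ (c_1\rho^{q-2},\ c_1|x-z|^2|x+z|^2),&q\ge4,\end{cases}$$

and set

$$m_\pm(x)=-W(x)-\lambda\big(|x|^2+\rho^2\mp2\rho x_1\varphi(|x|/h)\big).$$

In both cases $\lambda\rho=c_1h^{s-1}$. So, for small $c_1$, the functions obey the required smoothness and size bounds, and $\|m_+-m_-\|_2^2\le Ch^{2s+d}$.

We have $m_\pm(\pm z)=0$. The bracket is a convex combination of $|x\mp z|^2$ and $|x|^2+\rho^2$. With $t=|x\mp z|$, this gives

$$-m_\pm(x)\ge W(x)+\lambda t^2/2.$$

If $q<4$, the right side is at least $ct^q$ for small $c$. If $q\ge4$, use $\lambda t^2/2\ge c_14^{2-q}t^q/2$ for $t\le4\rho$, and $W\ge c_1t^4/4$ for $t>4\rho$. Thus (A4) holds with modes $\pm z$, and $\beta^*_{n,\kappa}\ge\rho$. ∎

For $s>2$, the exponent $\gamma$ is discontinuous in $q$. If $s\ge4$, for example, every order $2\le q<4$ gives the rate of a nondegenerate peak. At $q=4$ the exponent falls to one third of that value.

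## 4. Approximation of the regression function with several modes

When $\Psi_0$ has several points, we seek a set that contains all of them and stays close to them. It is then both an outer and an inner approximation in the terminology of [SV12].

If $\bar h\le1$, take the dyadic side $h\in[\bar h,2\bar h)$. Say that $f\in\mathcal F$ *fits globally* if $\sup_Q|f-p_Q|\le Ah^s$ for all dyadic cubes of this side. If $\bar h>1$, let every $f\in\mathcal F$ fit globally. Let $\bar\Psi_{n,\kappa}$ be the set of all maximizers of such functions. It does not depend on $\mu$.

**Theorem 4.1.** Assume (A1), (A2), (A3′) and (A4). For all $n$ and $\kappa\ge1$, with probability at least $1-e^{-\kappa^2}$,

$$\Psi_0\subset\bar\Psi_{n,\kappa}\subset\{x:\operatorname{dist}(x,\Psi_0)\le\bar\beta\},$$

where

$$\bar\beta=\sup\{t\in[0,\sqrt d]:\ \mu(t)\le C\bar h^{s-1}\min(t,\bar h)\}.$$

If $\mu(t)=ct^q$ with $q\ge2$, one may replace $\bar\beta$ by $C\bar h^\gamma$. For $c$ and $\kappa$ as in Theorem 3.9, this order is optimal if $q>s$ or $\kappa^2\ge\log n$. Otherwise it is optimal up to a power of $\log n$.

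*Proof.* There are at most $n$ cubes. By Lemma 3.2, $m$ fits globally except with probability at most $ne^{-\kappa^2-\log n}=e^{-\kappa^2}$. On this event $\Psi_0\subset\bar\Psi_{n,\kappa}$.

By (2.1), every globally fitting $f$ then satisfies $|m-f|\le C\bar h^s$ and $|\nabla(m-f)|\le C\bar h^{s-1}$ on $\chi$. Let $x$ maximize $f$, and let $x_0\in\Psi_0$ be a nearest point, at distance $t$. Then

$$\mu(t)\le(m-f)(x_0)-(m-f)(x)\le C\bar h^{s-1}\min(t,\bar h).$$

For powers, solve this inequality, using Theorem 2.2 when $q<\min(s,4)$. That theorem allows any set $\Psi_0$. Finally, if $\Psi_0=\{x_0\}$, any point of a set with the two stated inclusions estimates $x_0$ within $\bar\beta$. So the lower bounds of Theorem 3.9 apply. ∎

**Choice of the bandwidth.** The bandwidth that attains the exact constant is $h_n$ in (3.5). It depends on $\mu$ only through $\ell_n$, which Lemma 3.5 replaces by a quantity computed from the first-stage set.

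In the case $d=1$, $s=2$ of [SV12], this bandwidth has order $((\kappa^2+\ell_n)/n)^{1/5}$. Theorem 3.8 then reads

$$\beta^*_{n,\kappa}\sim\frac12\,\mu^{-1}\!\left(L^{1/5}\Big(\frac{\sigma^2\tau_n^2}{D^2g_0n}\Big)^{2/5}\right),\qquad\tau_n^2=\begin{cases}2(\kappa+\sqrt{\ell_n})^2,&\kappa^2\le\ell_n,\\4(\kappa^2+\ell_n),&\kappa^2\ge\ell_n,\end{cases}$$

with $D^2=1.5126\ldots$. For quartic growth, $\ell_n\sim\frac1{10}\log n$. The radius then has order $((\kappa^2+\log n)/n)^{1/10}$, compared with $(\kappa^2/n)^{1/16}$ in (1.1).

## Appendix

We evaluate the constant $D$. For $s>2$, the construction (3.4) shows that

$$D=\inf\{\|u\|_2:\ [u]_s\le2,\ u(0)=1\}.$$

This is the usual optimal recovery problem [Don94]. For $s=2$ that construction is unavailable, and we solve (3.3) directly when $d=1$. The solution joins a parabola to the self-similar trajectory of Fuller's control problem [Ful60]. Put

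$$c=\sqrt{\frac{\sqrt{33}-1}{24}}=0.44462\ldots,\qquad v=\sqrt{\frac2{1+c}}.$$

We claim that

$$D^2=\frac85\,v^3\Big(\frac13+\frac c2+\frac{c^2}8\Big)=1.5126\ldots$$

Let $\omega\in(0,1)$ solve $\omega+1/\omega=(3+\sqrt{33})/2$. Then

$$\omega^4-3\omega^3-4\omega^2-3\omega+1=0,\qquad c=\frac{1-\omega^2}{2(1+\omega^2)}.$$

On $[0,y_1]$, where $y_1=(1+\omega)/2$, put

$$p(y)=\frac y{24}\,(2y^3-4y^2+6cy-3c^2).$$

Substitution gives $p^{(j)}(y_1)=-\omega^{4-j}p^{(j)}(0)$ for $j=0,2,3$. The case $j=1$ follows from the identity $(p'')^2/2-p'p'''+2p=0$. The cubic factor is increasing because $c>4/9$, so $p<0$ on $(0,y_1)$.

Extend $p$ by the rule $p(y_1+\omega y)=-\omega^4p(y)$, and by zero from $y_1/(1-\omega)$ on. Then $p\in C^3$ and $|p'''|\le1$. Also, $p'''$ is Lipschitz with $p''''=-2\operatorname{sign}p$ almost everywhere.

For $x\ge v$, put $U(x)=v^4p(x/v-1)$ and $u=U''$. On $[0,v]$, put $u=1-x^2/2$ and continue $U$ by $U''=u$. The values of $u$ and $u'$ match at $v$. Since $U(v)=0$ and $U'(v)=-c^2v^3/8$, convexity gives $U>0$ on $[0,v)$. Define

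$$f_0=0\ \text{ on }[0,v],\qquad f_0(x)=\tfrac12\big(u(v)-v(x-v)-u(x)\big)\ \text{ for }x\ge v,\qquad f_1=f_0+u,$$

and extend $u,f_0,f_1$ evenly. As $|u'|\le v$, both $f_0$ and $f_1$ are nonincreasing on $[0,\infty)$. Moreover, $f_1''=-\operatorname{sign}U$ on $(0,\infty)$ and $f_0''=\operatorname{sign}U$ on $(v,\infty)$. So the pair is admissible.

Let $(F_0,F_1)$ be another admissible pair. By convexity we may take it even. Integration by parts gives

$$\int_0^\infty uF_1=F_1(0)\int_0^\infty u+\int_0^\infty UF_1''\ge F_1(0)\int_0^\infty u-\int_0^\infty|U|,$$

$$\int_0^\infty uF_0\le-U'(v)F_0(v)+\int_v^\infty UF_0''\le\int_v^\infty|U|.$$

Equality holds for $(f_0,f_1)$. Hence $\int u(F_1-F_0)\ge\|u\|_2^2$, and so $D=\|u\|_2$.

The same two inequalities apply to $F_i=tf_i(\cdot/\sqrt t)$ for $t>0$. They show that

$$t\longmapsto t\int u(x)\,u(x/\sqrt t)\,dx-t\int u$$

is minimal at $t=1$. Differentiating gives $\frac54\|u\|_2^2=\int_{\mathbb R}u$. Finally,

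$$\int_0^\infty u=v-\frac{v^3}6+\frac{c^2v^3}8=v^3\Big(\frac13+\frac c2+\frac{c^2}8\Big),$$

which proves the claim.
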